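# Douglas–Rachford Splitting for Optimal Transport on Well-Spread Point Clouds Is Sparse at Every Iteration: Sharp Bounds and Implementation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Douglas–Rachford method for optimal transport (DROT) reads and writes a full $n\times n$ array in each iteration. Its iterates were known to become sparse only after a data-dependent time. We show that they are sparse from the first iteration on for well-spread point clouds in a fixed dimension $d$, such as grids and samples from bounded densities on a cube.

For the squared Euclidean cost and other smooth, uniformly twisted costs, with uniform marginals, the usual starting point and a stepsize of order $1/n$, every iterate has $\tilde O(n+n^{8/(d+4)})$ nonzero entries. We assume neither non-degeneracy nor regularity of the transport map. For the squared Euclidean cost and overlapping clouds the bound is attained: we determine the size of the densest iterate, up to logarithmic factors, for every stepsize.

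We then compute the same iterates with work and memory nearly linear in $n$ plus their number of nonzeros. In the setting above with $d\ge4$, an iteration costs $\tilde O(n)$ instead of $\Theta(n^2)$. With a suitable stepsize, the method finds a plan within $\epsilon$ of optimal in $\tilde O(n^{3/2+2/d}/\epsilon)$ operations, which is subquadratic in $n$ for $d\ge5$.

## 1 Introduction

Given a cost matrix $C\in\mathbb R_+^{m\times n}$ and probability vectors $p$ and $q$, the optimal transport (OT) problem is

$$
\underset{X\ge0}{\text{minimize}}\ \ \langle C,X\rangle\qquad\text{subject to}\qquad X\mathbf 1=p,\quad X^\top\mathbf 1=q. \tag{1}
$$

Mai, Lindbäck and Johansson [1] showed that Douglas–Rachford (DR) splitting solves (1) with one matrix variable and a few vectors. Their method, DROT, needs no regularization and converges linearly.

Two observations in [1] motivate this paper. The running time is dominated by passes over $m\times n$ arrays, which the authors reduce to 2.5 per iteration. Yet the plans that DROT returns are almost empty: about 99% of the entries vanish in their color transfer example. If every iterate were that sparse, and if its new nonzeros could be found without scanning $C$, no passes would be needed. We prove both statements for well-spread point clouds, the kind of input on which DROT was tested.

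### 1.1 Related work

**Support identification.** Under non-degeneracy conditions, DR finds the support of its limit in finitely many steps [2, 3]. This is the basis of the sparsity claim in [1], and it was developed for regularized OT in [4]. For a restarted primal-dual method, Lu and Yang [5] bound the identification time in terms of a non-degeneracy margin and the precision of the data. These results do not limit the support of earlier iterates, which determines the memory required. Some assumption on $C$ is necessary, since for $C=0$ the dense plan $pq^\top$ is a fixed point.

**Sparsity of regularized plans.** The support of the quadratically regularized optimal coupling is studied in [6, 7, 8]. Wiesel and Xu [6] use Minty's change of variables [9], which also underlies the rectifiability theorem of [10]. We use it too. Those works concern optimizers, whose potentials inherit regularity from the optimality conditions. The potentials along a DROT trajectory are infeasible, and we assume no regularity for them. We handle this with trimmed averages of gradients, a form of the zonoid trimming of Koshevoy and Mosler [11].

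**Avoiding the full array.** Multiscale OT solvers search hierarchically for nearly tight constraints [12, 13], and our search routine follows that idea. What we add is an output-sensitive bound for arbitrary potentials.

For the squared Euclidean cost, the search is halfspace range reporting in $\mathbb R^{d+1}$. General data structures solve it in time about $n^{2-2/(\lceil d/2\rceil+1)}$ plus the output size [14], which is nearly linear only for $d\le2$. Entropic variants of DR can run in linear memory [15], but they generate different iterates.

**Running times.** For general $n\times n$ costs, first-order methods reach additive error $\epsilon$ in time $\tilde O(n^2/\epsilon)$ [16]. Minimum-cost flow solves instances with polynomially bounded integer data in time $n^{2+o(1)}$ [17]. For the squared Euclidean cost, time nearly linear in $n$ is possible at the price of a factor $\epsilon^{-O(d)}$ [18]. Our subject is the cost of DR splitting itself, and we do not claim that it beats specialized geometric algorithms.

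### 1.2 Contributions

Unless stated otherwise, the following results are for two well-spread clouds of $n$ points and a smooth, uniformly twisted cost (Assumption 1), with uniform marginals and a standard starting point.

- **Sparsity at every iteration.** With stepsize $\rho$, every DROT iterate has $\tilde O\big(n+n^2(\rho n^2)^{-2d/(d+4)}\big)$ nonzeros. For the stepsize $\rho\asymp1/n$ proposed in [1], this is $\tilde O(n^{4/3})$ for $d=2$, $\tilde O(n^{8/7})$ for $d=3$ and $\tilde O(n)$ for $d\ge4$. We also give a bound for arbitrary marginals.
- **A matching lower bound.** For the squared Euclidean cost, the densest iterate attains this bound (capped at $n^2$) up to logarithmic factors. This holds for every stepsize and every pair of overlapping clouds.
- **An exact sparse implementation.** An iteration can be executed with work and memory nearly linear in $n$ plus the number of nonzeros, and with polylogarithmic parallel depth. The iterates are unchanged, so the convergence guarantees of DROT carry over.
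- **Subquadratic total time for $d\ge5$.** With a suitable stepsize, DROT finds an $\epsilon$-optimal plan in $\tilde O(n^{3/2+2/d}/\epsilon)$ operations. An anchored variant does so in $\tilde O(n)$ memory.

We also prove a sparsity bound without any geometry, for cost matrices whose entries are independent and have bounded densities.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_1$ for the entrywise $\ell_1$-norm, $[\cdot]_+$ for the positive part and $\operatorname{nnz}$ for the number of nonzero entries. The matrix with entries $\mu_i+\nu_j$ is $\mu\oplus\nu$. A dyadic cube is a cell of the partition of $[0,1)^d$ into half-open cubes of side $h\in\{1,\frac12,\frac14,\dots\}$. Throughout,

$$
L=\log_2(2mn),\qquad \theta=\frac{2d}{d+4},\qquad \tau=\rho mn .
$$

**Point clouds.** A cloud of $n$ points in $[0,1)^d$ is *$\lambda$-spread*, for $\lambda\ge1$, if each dyadic cube of side $h$ contains at most $\lambda(1+nh^d)$ of its points.

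**Assumption 1.** We have $C_{ij}=c(x_i,y_j)$ for two $\lambda$-spread clouds $x_1,\dots,x_m$ and $y_1,\dots,y_n$. For some $\kappa\ge1$, the function $c:[0,1]^{2d}\to[0,\kappa]$ has a gradient that is bounded by $\kappa$ and $\kappa$-Lipschitz. It is also uniformly twisted:

$$
\|\nabla_xc(x,y)-\nabla_xc(x,y')\|\ge\frac{\|y-y'\|}{\kappa},\qquad
\|\nabla_yc(x,y)-\nabla_yc(x',y)\|\ge\frac{\|x-x'\|}{\kappa}.
$$

The cost $\|x-y\|^2$ qualifies, as does any smooth, nonnegative, strongly convex function of $x-y$. Regular grids are spread with constant $\lambda$. Independent samples with densities at most $\phi$ have $\lambda=O(\phi+\log n)$ with high probability (Appendix C). This covers samples from fixed non-degenerate Gaussians, as in [1], with polylogarithmic $\lambda$ after rescaling by a factor of order $\sqrt{\log n}$.

The symbol $\lesssim$ hides constants that depend only on $d$ and $\kappa$. The symbol $\tilde O$ also hides fixed powers of $\lambda$ and $L$. "Well-spread" means that $\lambda$ is polylogarithmic. Running times count exact arithmetic operations and evaluations of $c$.

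**Optimality conditions.** Potentials $\mu\in\mathbb R^m$ and $\nu\in\mathbb R^n$ define the *reduced cost* $S=C-\mu\oplus\nu$. A feasible plan $X$ is optimal exactly when some reduced cost is nonnegative and vanishes on the support of $X$. We measure the violation of these conditions by

$$
V(X,S)^2=\sum_{X_{ij}\ne0}S_{ij}^2+\sum_{X_{ij}=0}[-S_{ij}]_+^2 .
$$

We also write $\mathcal N(S)=\{(i,j):S_{ij}<0\}$.

**Douglas–Rachford splitting.** Let $\Pi$ be the projection onto the affine space $\mathcal X=\{Z:Z\mathbf 1=p,\ Z^\top\mathbf 1=q\}$. It has the closed form [1]

$$
\Pi(W)=W+\frac{u-\gamma\mathbf 1}{n}\oplus\frac{v-\gamma\mathbf 1}{m},\qquad u=p-W\mathbf 1,\quad v=q-W^\top\mathbf 1,\quad\gamma=\frac{\mathbf 1^\top u}{m+n}. \tag{2}
$$

DROT with stepsize $\rho>0$ is the iteration

$$
X_{k+1}=[Y_k-\rho C]_+,\qquad Z_{k+1}=\Pi(2X_{k+1}-Y_k),\qquad Y_{k+1}=Y_k+Z_{k+1}-X_{k+1}. \tag{3}
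$$

We write it as $Y_{k+1}=T(Y_k)$ and call $\Delta_k=T(Y_k)-Y_k$ the residual. The map $T$ is firmly nonexpansive, and the following facts are standard [19, 20].

**Lemma 1.** *Let $Y^\star$ be a fixed point of $T$. Then $\|Y_k-Y^\star\|$ and $\|\Delta_k\|$ are nonincreasing, $\|\Delta_k\|\le\|Y_0-Y^\star\|/\sqrt{k+1}$, and $X_k$ converges to an optimal plan.*

A *standard start* is $Y_0=0$ or, when the marginals are uniform, the point $Y_0=pq^\top$ used in [1]. Both have the form $\mu\oplus\nu$. We set

$$
R=\|\Pi(0)\|=\Big(\frac{\|p\|^2}{n}+\frac{\|q\|^2}{m}-\frac1{mn}\Big)^{1/2},
$$

so that $R=1/\sqrt{mn}$ for uniform marginals.

## 3 Sparse Douglas–Rachford splitting for optimal transport

### 3.1 Algorithm derivation

Take any $Y$, and let $X^+=[Y-\rho C]_+$ and $W=2X^+-Y$. Then $T(Y)=X^++\Pi(W)-W$. By (2),

$$
T(Y)=X^++\rho\,\mu^+\oplus\nu^+ \tag{4}
$$

for some potentials $\mu^+,\nu^+$. This representation is the basis of [1]. The identity in the next proof also appears in their analysis of the linear rate.

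**Lemma 2.** *For every $Y$, the reduced cost $S^+=C-\mu^+\oplus\nu^+$ satisfies $V(X^+,S^+)\le\|T(Y)-Y\|/\rho$.*

*Proof.* Let $\Delta=T(Y)-Y$. By (4),

$$
\rho S^+=\rho C-Y+X^+-\Delta=[\rho C-Y]_+-\Delta .
$$

Hence $\rho S^+\ge-\Delta$ everywhere, with equality on the support of $X^+$. ∎

Now suppose that $Y=X+\rho\,\mu\oplus\nu$ with $X\ge0$, and let $S=C-\mu\oplus\nu$. Then $X^+=[X-\rho S]_+$, so

$$
\mathcal N(S)\subseteq\operatorname{supp}X^+\subseteq\operatorname{supp}X\cup\mathcal N(S). \tag{5}
$$

The second inclusion tells us which entries to update. The first shows that $\mathcal N(S)$ is no larger than the next support. This gives the following form of (3), in which $X$ is stored as a list. A standard start is stored in the potentials, with an empty list.

> **Algorithm 1: one sparse DROT step**
>
> *Input:* $(X,\mu,\nu)$ with $X\ge0$, representing $Y=X+\rho\,\mu\oplus\nu$.
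>
> 1. List $\mathcal N(S)$ with Algorithm 2.
> 2. Set $X^+_{ij}=[X_{ij}-\rho S_{ij}]_+$ on $\operatorname{supp}X\cup\mathcal N(S)$, and discard the zeros.
> 3. Compute $u,v,\gamma$ in (2) from the row and column sums of $W=2X^+-X-\rho\,\mu\oplus\nu$, without forming $W$.
> 4. Set $\mu^+=(u-\gamma\mathbf 1)/(\rho n)$ and $\nu^+=(v-\gamma\mathbf 1)/(\rho m)$.
>
> *Output:* $(X^+,\mu^+,\nu^+)$, representing $T(Y)$.

It remains to bound the supports and to carry out Step 1 quickly.

### 3.2 Sparsity bounds

The first result does not involve any algorithm. It says that a matrix which nearly satisfies the optimality conditions must be sparse.

**Theorem 1 (Approximate complementarity forces sparsity).** *Under Assumption 1, every matrix $X$ and every reduced cost $S$ satisfy*

$$
\operatorname{nnz}(X)\lesssim\lambda^2L\left(m+n+mn\Big(\frac{V(X,S)}{\sqrt{mn}}\Big)^{\theta}\right).
$$

The bound counts all nonzeros, however small. It applies to any update $X^+=[X-\rho S]_+$ with $X\ge0$, including the primal step of [5], since such an update has $V(X^+,S)\le\|X^+-X\|/\rho$.

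The DR residual starts small and never grows, so for DROT we obtain a bound that is uniform in time.

**Theorem 2 (Every iterate is sparse).** *Under Assumption 1, run DROT from a standard start. For all marginals, all $\rho>0$ and all $k\ge1$,*

$$
\operatorname{nnz}(X_k)\lesssim\lambda^2L\left(m+n+mn\Big(\frac{R}{\rho\sqrt{mn}}\Big)^{\theta}\right).
$$

*For uniform marginals, the right-hand side is $\lambda^2L\,(m+n+mn\,\tau^{-\theta})$. If in addition $m=n$ and $\tau\ge\sqrt n$, then*

$$
\operatorname{nnz}(X_k)\lesssim\lambda^2L\left(n+n^2\max(\tau,\sqrt k)^{-\theta}\right).
$$

For $m=n$ and $\rho\asymp1/n$, the theorem gives $\tilde O(n+n^{8/(d+4)})$ for uniform marginals. For arbitrary marginals we have $R^2\le2/n$, and it gives $\tilde O(n^{1+4/(d+4)})$.

To state the converse, call two clouds of $n$ points in $[0,1)^d$ *$\omega$-overlapping*, for $\omega\in(0,1]$, if

$$
\sum_Q\min\big(\#\{i:x_i\in Q\},\ \#\{j:y_j\in Q\}\big)\ge\omega n
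$$

for each dyadic side $h$ with $h^{-d}\le\omega^2n/4$. The sum runs over the dyadic cubes of side $h$. Independent samples from two laws at total variation distance at most $1-2\omega$ have this property with high probability (Appendix C).

**Theorem 3 (The bound is attained).** *Let $C_{ij}=\|x_i-y_j\|^2$ for two $\omega$-overlapping clouds of $n$ points, with uniform marginals. For every $\rho>0$, DROT from a standard start satisfies*

$$
\max_{k\ge1}\operatorname{nnz}(X_k)\ge c_{d,\omega}\left(n+n^2\min(1,\tau^{-\theta})\right),
$$

*where $c_{d,\omega}>0$ depends only on $d$ and $\omega$.*

The lower bound comes from an initial overshoot. While the plan has little mass, the potentials rise at an almost constant speed. They make many reduced costs negative before enough mass has accumulated to stop them.

Independent noise can replace the geometry.

**Proposition 1 (Randomly perturbed costs).** *Let the entries of $C$ be independent and nonnegative, each with a density at most $\phi$. With probability at least $1-1/(mn)$, for all marginals, all $\rho>0$ and all $k\ge1$, DROT from a standard start satisfies*

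$$
\operatorname{nnz}(X_k)=O\big((m+n)L+(\phi\,mnR/\rho)^{2/3}\big).
$$

For $m=n$, uniform marginals, constant $\phi$ and $\rho\asymp1/n$, this is $O(n^{4/3})$.

### 3.3 Implementation

We list $\mathcal N(S)$ by refining pairs of dyadic cubes. Let $P$ and $Q$ have side $h$ and lower corners $x_P$ and $y_Q$. For $x_i\in P$ and $y_j\in Q$, put

$$
\alpha_i=c(x_i,y_Q)-\mu_i,\qquad\beta_j=c(x_P,y_j)-c(x_P,y_Q)-\nu_j .
$$

Since $\nabla c$ is $\kappa$-Lipschitz,

$$
|S_{ij}-\alpha_i-\beta_j|\le\kappa\|x_i-x_P\|\,\|y_j-y_Q\|\le\delta_h:=\kappa dh^2. \tag{6}
$$

A *block* $(P,Q,I,J)$ consists of two such cubes, a nonempty list $I$ of rows located in $P$, and a nonempty list $J$ of columns located in $Q$. Let $h_0$ be the smallest dyadic side with $h_0^{-d}\le m+n$.

> **Algorithm 2: listing the negative reduced costs**
>
> Start with $h=1$ and one block containing all rows and columns. Repeat:
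>
> 1. In each block, compute $I'=\{i\in I:\alpha_i+\min_J\beta<\delta_h\}$ and $J'=\{j\in J:\min_I\alpha+\beta_j<\delta_h\}$.
> 2. If $h=h_0$, evaluate $S_{ij}$ on each $I'\times J'$, return the negative entries, and stop.
> 3. Distribute $I'$ among the children of $P$, and $J'$ among the children of $Q$. Replace the block by one block for each pair of children with nonempty lists. Halve $h$.

**Theorem 4 (Output-sensitive iterations).** *Under Assumption 1, for arbitrary potentials, Algorithm 2 returns $\mathcal N(S)$ using $\tilde O(m+n+|\mathcal N(S)|)$ operations and memory. Algorithm 1 performs an exact DROT step using*

$$
\tilde O\big(m+n+\operatorname{nnz}(X)+\operatorname{nnz}(X^+)\big)
$$

*operations and memory. Both algorithms are deterministic and have parallel depth $O(L^2)$.*

The bounds of Theorem 2 are therefore also bounds on the cost of each iteration, up to powers of $\lambda$ and $L$. The matrix $C$ is never formed.

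### 3.4 Running times

We call a feasible plan *$\epsilon$-optimal* if its cost exceeds the optimum by at most $\epsilon$. Besides DROT, we consider its Halpern-anchored variant [21, 22]:

$$
Y_0=0,\qquad X_{k+1}=[Y_k-\rho C]_+,\qquad Y_{k+1}=\frac{k+1}{k+2}\,T(Y_k). \tag{7}
$$

Anchored splitting was applied to transport problems in [23]. Here it amounts to multiplying the output of Algorithm 1 by a scalar.

**Theorem 5 (Total cost).** *Let Assumption 1 hold with $m=n$ and uniform marginals. Let $\tau=\rho n^2\ge\sqrt n$ and $0<\epsilon\le1$.*

*(a) Rounding the average of $O(\tau/\epsilon)$ DROT iterates from a standard start gives an $\epsilon$-optimal plan. The total number of operations is*

$$
\tilde O\big((n+n^2\tau^{-\theta})\,\tau/\epsilon\big).
$$

*(b) Rounding the last of $O(\tau/\epsilon)$ iterates of (7) gives an $\epsilon$-optimal plan. This uses $\tilde O(n+n^2\tau^{-\theta})$ memory, and the total number of operations is*

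$$
\tilde O\big(n\tau/\epsilon+n^2\tau^{1-\theta}\epsilon^{-[1-\theta]_+}\big).
$$

With $\tau=n^{1/2+2/d}$, both methods take $\tilde O(n^{3/2+2/d}/\epsilon)$ operations, and the anchored one uses $\tilde O(n)$ memory. For a dense implementation, the same iteration count gives at best $n^{5/2}/\epsilon$ operations over all $\tau\ge\sqrt n$.

For $d\ge5$ and $\tau=\sqrt n$, part (b) gives $\tilde O(n^{3/2}/\epsilon+n^{3/2+4/(d+4)})$. The standard bound on the sampling error of the squared Wasserstein distance is of order $n^{-2/d}$ [24]. On well-spread clouds, the anchored method thus reaches that accuracy in $o(n^2)$ operations, asymptotically fewer than one dense iteration.

## 4 Conclusions

On well-spread point clouds with smooth, uniformly twisted costs, the residual of DR splitting controls the support of every iterate. For the squared Euclidean cost on overlapping clouds with uniform marginals, the resulting bound on the largest support is tight up to logarithmic factors. The same geometric argument locates new nonzeros in nearly linear time, so DROT can run without an $m\times n$ array.

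These are asymptotic results in exact arithmetic. The hidden constants grow quickly with $d$, and we report no experiments. The geometric results do not cover the unsquared Euclidean cost or clouds concentrated on lower-dimensional sets.

## Appendix A: Proofs of the sparsity bounds

Theorems 1 and 4 both rest on a covering lemma. It shows that the nearly tight columns of a row lie, on average, in few cubes. The exceptions can be charged to the negative reduced costs in that row.

**Lemma 3.** *Let Assumption 1 hold. Let $S$ be any reduced cost, $h$ a dyadic side, and $t=2\kappa dh^2$. For each row $i$ there are a set $E_i$ of columns and a family $\mathcal Q_i$ of dyadic cubes of side $h$ such that:*

1. *if $S_{ij}\le t$, then $j\in E_i$ or $y_j$ lies in a cube of $\mathcal Q_i$;*
2. *$\sum_i|E_i|\lesssim m+|\mathcal N(S)|$;*
3. *$\sum_i|\mathcal Q_i|\lesssim\lambda L\,(m+h^{-d})$.*

*The same holds with rows and columns exchanged.*

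*Proof.* The functions

$$
\ell_j(x)=\nu_j-c(x,y_j)+\tfrac\kappa2\|x\|^2
$$

are convex on $[0,1]^d$. Let $g_{ij}=\nabla\ell_j(x_i)$ and $b_i=\frac\kappa2\|x_i\|^2-\mu_i$. Then $\|g_{ij}\|\lesssim1$ and $S_{ij}=b_i-\ell_j(x_i)$. Let $B$ denote the closed unit ball.

*Step 1: a volume bound.* For $1\le r\le n$, let $F_r(x)$ be the average of the $r$ largest values $\ell_j(x)$. Equivalently, it is the largest average over all sets of $r$ columns. Define the compact convex set

$$
K_i^r=\big\{g\in\operatorname{conv}\{g_{i1},\dots,g_{in}\}:\ F_r(x)\ge F_r(x_i)+\langle g,x-x_i\rangle-t\ \text{ for all }x\in[0,1]^d\big\}.
$$

If $g\in K_i^r$ and $g'\in K_{i'}^r$, adding the two defining inequalities gives $\langle g-g',x_i-x_{i'}\rangle\ge-2t$. Therefore

$$
\|x_i-x_{i'}\|^2\le\|(x_i+g)-(x_{i'}+g')\|^2+4t .
$$

Consider the sets $D_i=x_i+K_i^r+hB$. If $D_i$ meets $D_{i'}$, then $\|x_i-x_{i'}\|^2\le4h^2+4t\lesssim h^2$. By the spread condition, each point of $\mathbb R^d$ belongs to $O(\lambda(1+mh^d))$ of these sets. They all lie in a ball of constant radius, so

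$$
\sum_i\operatorname{vol}(K_i^r+hB)\lesssim\lambda(1+mh^d)\qquad\text{for each }r. \tag{8}
$$

*Step 2: averages of nearly tight gradients.* Fix a row $i$, and put

$$
N_i=\{j:S_{ij}<0\},\qquad A_i=\{j:0\le S_{ij}\le t\}.
$$

Let $r=r(i)$ be the smallest power of two with $r\ge\max(1,2|N_i|)$, and let $s=r-|N_i|$. Then $s$ is a positive integer, $r/2\le s\le r$, and $r\le1+4|N_i|$.

If $|A_i|<s$, take $E_i=N_i\cup A_i$ and $\mathcal Q_i=\emptyset$. Then $|E_i|\le r$, and this row is done.

Otherwise $r\le n$. Let $A\subseteq A_i$ have $s$ elements, so that $N_i\cup A$ has $r$ elements. The sum of $S_{ij}$ over any set of columns is at least its sum over $N_i$. Its sum over $N_i\cup A$ exceeds that minimum by at most $st$. Hence

$$
\frac1r\sum_{j\in N_i\cup A}\ell_j(x_i)\ge F_r(x_i)-t .
$$

The function $\frac1r\sum_{j\in N_i\cup A}\ell_j$ is convex and lies below $F_r$. Its gradient at $x_i$ therefore belongs to $K_i^r$:

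$$
\frac1r\sum_{j\in N_i}g_{ij}+\frac sr\,\bar g_A\in K_i^r,\qquad\text{where }\bar g_A=\frac1s\sum_{j\in A}g_{ij}.
$$

Let $H_i$ be the convex hull of all these averages $\bar g_A$. A translate of $\frac srH_i$ lies in $K_i^r$. Since $\frac12\le\frac sr\le1$,

$$
\operatorname{vol}(H_i+hB)\le2^d\operatorname{vol}(K_i^r+hB). \tag{9}
$$

*Step 3: from averages to individual columns.* By John's ellipsoid theorem, $H_i+hB$ lies in a rectangular box $G_i$ with $\operatorname{vol}G_i\lesssim\operatorname{vol}(H_i+hB)$. All sides of $G_i$ have length at least $2h$.

Consider one of the $2d$ closed halfspaces that define $G_i$. Fewer than $s$ columns $j\in A_i$ have $g_{ij}$ outside it. Otherwise the average of $s$ such gradients would lie outside it too, contradicting $H_i\subseteq G_i$. Thus the set

$$
E_i=N_i\cup\{j\in A_i:g_{ij}\notin G_i\}
$$

has $O(1+|N_i|)$ elements. This proves property 2.

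Cover $G_i$ by $O(h^{-d}\operatorname{vol}G_i)$ sets of diameter at most $h$. If $g_{ij}$ and $g_{ij'}$ lie in the same set, the twist condition gives $\|y_j-y_{j'}\|\le\kappa h$. The columns with $g_{ij}\in G_i$ therefore occupy $O(h^{-d}\operatorname{vol}G_i)$ dyadic cubes of side $h$. Let $\mathcal Q_i$ be this family, so that property 1 holds.

Among the rows with $\mathcal Q_i\ne\emptyset$, the number $r(i)$ takes at most $L$ values. Using (9), and then (8) for each value, gives property 3. The exchanged statement follows because Assumption 1 is symmetric. ∎

### A.1 Proof of Theorem 1

Each cube of side $h$ holds at most $\lambda(1+nh^d)$ columns. Lemma 3 thus gives

$$
\#\{S\le h^2\}\lesssim|\mathcal N(S)|+\lambda^2L\,(m+n+h^{-d}+mnh^d),
$$

where $\#\{\cdot\}$ counts entries. For $0<t\le1$, choose the smallest dyadic $h\ge\max(h_0,\sqrt t)$. Then $h^{-d}\le m+n$ and $mnh^d\lesssim m+n+mnt^{d/2}$. Consequently

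$$
\#\{S\le t\}\lesssim\#\{S<0\}+\lambda^2L\,(m+n+mnt^{d/2}). \tag{10}
$$

For $t>1$ this inequality is trivial.

Adding $t$ to every entry of $S$ gives another reduced cost. Applying (10) to it with threshold $2t$ yields

$$
\#\{S\le t\}\lesssim\#\{S<-t\}+\lambda^2L\,(m+n+mnt^{d/2}).
$$

Write $V=V(X,S)$. At most $V^2/t^2$ entries have $S_{ij}<-t$. At most $V^2/t^2$ entries in the support of $X$ have $S_{ij}>t$. Hence

$$
\operatorname{nnz}(X)\lesssim V^2/t^2+\lambda^2L\,(m+n+mnt^{d/2}).
$$

Take $t=(V^2/mn)^{2/(d+4)}$, or let $t\to0$ if $V=0$. ∎

### A.2 Proof of Theorem 2

Lemma 2 and Theorem 1 give, for every $Y$,

$$
\operatorname{nnz}([Y-\rho C]_+)\lesssim\lambda^2L\left(m+n+mn\Big(\frac{\|T(Y)-Y\|}{\rho\sqrt{mn}}\Big)^\theta\right). \tag{11}
$$

We claim that, for any $C\ge0$ and a standard start,

$$
\|\Delta_k\|\le R\qquad\text{for all }k\ge0. \tag{12}
$$

By Lemma 1 it suffices to check $k=0$. If $Y_0=0$, then $X_1=0$ and $\Delta_0=\Pi(0)$.

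In the other case, $Y_0\in\mathcal X$, $\|Y_0\|=R$ and $0\le X_1\le Y_0$. Since $\Pi$ is affine, $\Delta_0=2\Pi(X_1)-X_1-Y_0$. The reflection $2\Pi-\mathrm{Id}$ is an isometry that fixes $Y_0$, so $\|\Delta_0\|=\|X_1-Y_0\|\le R$.

Inequalities (11) and (12) prove the first bound of the theorem.

Now let $m=n$, let the marginals be uniform, and let $\tau\ge\sqrt n$, which means $n^{-1/2}\le\rho n$. Take an optimal plan $X^\star$ and optimal potentials $\mu^\star,\nu^\star$, and set

$$
Y^\star=X^\star+\rho\,\mu^\star\oplus\nu^\star .
$$

The optimality conditions give $[Y^\star-\rho C]_+=X^\star$. Since $\mu^\star\oplus\nu^\star$ is normal to $\mathcal X$, we also have $\Pi(2X^\star-Y^\star)=X^\star$. So $Y^\star$ is a fixed point.

The entries of $X^\star$ sum to one and are at most $1/n$, so $\|X^\star\|\le n^{-1/2}$. Each row $i$ has an entry $(i,j')$ with zero reduced cost, and each column $j$ has such an entry $(i',j)$. Therefore

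$$
\kappa\ge C_{ij}\ge\mu_i^\star+\nu_j^\star=C_{ij'}+C_{i'j}-\mu^\star_{i'}-\nu^\star_{j'}\ge-\kappa .
$$

It follows that

$$
\|Y_0-X^\star\|+\|Y^\star-X^\star\|\lesssim\rho n . \tag{13}
$$

Lemma 1 now gives $\|\Delta_{k-1}\|\lesssim\rho n/\sqrt k$. Inserting this in (11), and combining it with the first bound, completes the proof. ∎

### A.3 Proof of Theorem 3

Constants in this proof depend on $d$ and $\omega$. Let $N=\max_{k\ge1}\operatorname{nnz}(X_k)$. The iterates converge to a plan with positive row sums, so $N\ge n$. It remains to prove $N\gtrsim n^2\min(1,\tau^{-\theta})$.

*Step 1: a sparse plan gains mass slowly.* Let $M_l=\|X_l\|_1$. We have $\|X_1\|\le1/n$. For $l\ge1$, (12) gives

$$
\|X_{l+1}-X_l\|\le\|Y_l-Y_{l-1}\|\le1/n .
$$

At most $N$ entries increase in one step, so the Cauchy–Schwarz inequality yields $M_l\le l\sqrt N/n$.

Put $\eta=(\omega^2/64)^2$ and $k=\lfloor\eta n/\sqrt N\rfloor$. If $k=0$, then $N>\eta^2n^2$ and we are done. Otherwise $k\ge\eta n/(2\sqrt N)$, and $M_l\le\eta$ for $1\le l\le k$.

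*Step 2: the potentials rise almost uniformly.* Let $U=\mathbf 1\mathbf 1^\top/n^2$. The entries of $\Delta_{l-1}=Z_l-X_l$ sum to $1-M_l$. Hence, for $1\le l\le k$,

$$
\|\Delta_{l-1}-U\|^2=\|\Delta_{l-1}\|^2-\frac{2(1-M_l)}{n^2}+\frac1{n^2}\le\frac{2\eta}{n^2}.
$$

Using $\|\cdot\|_1\le n\|\cdot\|$ and summing over $l$, we get $\|Y_k-Y_0-kU\|_1\le k\sqrt{2\eta}$. By (4), there are vectors $a,b$ with

$$
Y_k=X_k+Y_0+kU+a\oplus b,\qquad\|a\oplus b\|_1\le k\sqrt{2\eta}+\eta\le2k\sqrt\eta .
$$

Let $a_*$ and $b_*$ be the $\lceil\omega n/4\rceil$-th smallest entries of $a$ and $b$. If $a_*+b_*<0$, then $(\omega n/4)^2|a_*+b_*|\le2k\sqrt\eta$. By the choice of $\eta$, we have in all cases

$$
a_*+b_*\ge-\frac{k}{2n^2}.
$$

Discard the rows with $a_i<a_*$ and the columns with $b_j<b_*$. There are fewer than $\omega n/4$ of each. Since $X_k\ge0$ and $Y_0\ge0$, every remaining entry of $Y_k$ is at least $k/(2n^2)$. The corresponding entry of $X_{k+1}$ is therefore positive whenever

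$$
\|x_i-y_j\|^2<t:=\frac k{2\tau}.
$$

*Step 3: counting close pairs.* Let $h$ be the largest dyadic side with $dh^2\le t$, so that $h\gtrsim\min(1,\sqrt t)$. Any remaining row and column in the same cube of side $h$ give a nonzero of $X_{k+1}$.

Suppose that $h^{-d}\le\omega^2n/4$. After the discarding, the overlap sum is still at least $\omega n/2$. Cauchy–Schwarz over the $h^{-d}$ cubes gives $N\ge\omega^2n^2h^d/4$.

If instead $h^{-d}>\omega^2n/4$, the same inequality follows from $N\ge n$.

Thus $N\gtrsim n^2\min(1,t^{d/2})$. If $t\ge1$ we are done. Otherwise put $\sigma=N/n^2$. Since $t\gtrsim1/(\tau\sqrt\sigma)$, we obtain $\sigma^{1+d/4}\gtrsim\tau^{-d/2}$, which is $\sigma\gtrsim\tau^{-\theta}$. ∎

## Appendix B: Proofs of the running times

### B.1 Proof of Theorem 4

Suppose that $(i,j)\in I\times J$ has $S_{ij}<0$. By (6), $\alpha_i+\beta_j<\delta_h$, so $i\in I'$ and $j\in J'$. Every negative entry therefore survives to the last level, where it is returned.

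To bound the work, fix a level $h\ge h_0$. Each pair $(P,Q)$ occurs in at most one block. If $i\in I'$, then the column $j$ that minimizes $\beta$ over $J$ has $y_j\in Q$, and (6) gives $S_{ij}<2\delta_h$.

The sum of $|I'|$ over all blocks is thus at most the number of pairs $(i,Q)$ for which $Q$ contains a column with $S_{ij}\le2\kappa dh^2$. By Lemma 3, this number is at most $\sum_i(|E_i|+|\mathcal Q_i|)$. The same argument applies to columns. Since $h^{-d}\le m+n$,

$$
\sum_{\text{blocks}}(|I'|+|J'|)\lesssim|\mathcal N(S)|+\lambda L(m+n). \tag{14}
$$

Each retained index is copied to at most $2^d$ blocks of the next level. A block is processed in time linear in the length of its lists, and there are $O(L)$ levels.

At the last level, $|J'|\le\lambda(1+nh_0^d)\lesssim\lambda$. The final evaluations therefore cost at most $O(\lambda)$ times the right-hand side of (14). The total work is

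$$
O\big((\lambda+L)\,(|\mathcal N(S)|+\lambda L(m+n))\big),
$$

and this also bounds the memory.

In Algorithm 1, (5) gives $|\mathcal N(S)|\le\operatorname{nnz}(X^+)$. Merging the lists and computing their row and column sums takes sorting and linear scans. The row and column sums of $\mu\oplus\nu$ and the vector updates take $O(m+n)$ operations.

Each level of Algorithm 2 uses segmented minima and prefix sums, which have depth $O(L)$. Sorting has depth $O(L^2)$. This gives the stated parallel depth. ∎

### B.2 Proof of Theorem 5

*Rounding.* We use a sparse form of the procedure in [25]. Let $X\ge0$ and $Z\in\mathcal X$ satisfy $\|X-Z\|_1\le\delta$. Scale down the rows of $X$ whose sums exceed $p$, and then the columns whose sums exceed $q$. Each operation removes mass at most $\delta$ and does not raise the cost.

The missing mass is then at most $3\delta$. Route it by the north-west corner rule, which adds at most $2n$ entries. The result is a feasible plan of cost at most $\langle C,X\rangle+3\kappa\delta$, found in $O(n+\operatorname{nnz}(X))$ operations.

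*A one-step inequality.* This part follows the sublinear analysis in [1]. Let $X^\star$ and $Y^\star$ be as in (13). For any $Y$, let $X=[Y-\rho C]_+$, $Z=\Pi(2X-Y)$ and $\Delta=Z-X$. The two projections give

$$
\rho\langle C,X-X^\star\rangle\le\langle Y-X,X-X^\star\rangle,\qquad\langle Y+\Delta-X,\ X+\Delta-X^\star\rangle=0 .
$$

Expanding the second relation and inserting it in the first, we get

$$
\rho\langle C,X-X^\star\rangle\le\langle\Delta,X^\star-T(Y)\rangle. \tag{15}
$$

*Part (a).* At $Y=Y_k$, the right-hand side of (15) is at most $\frac12\|Y_k-X^\star\|^2-\frac12\|Y_{k+1}-X^\star\|^2$. Let $\bar X$ and $\bar Z$ be the averages of $X_k$ and $Z_k$ over $1\le k\le K$. Telescoping, Lemma 1 and (13) give

$$
\langle C,\bar X-X^\star\rangle\le\frac{\|Y_0-X^\star\|^2}{2\rho K}\lesssim\frac\tau K,\qquad\|\bar Z-\bar X\|_1\le\frac{n\|Y_K-Y_0\|}K\lesssim\frac\tau K .
$$

So $K=O(\tau/\epsilon)$ steps suffice. By Theorems 2 and 4, each costs $\tilde O(n+n^2\tau^{-\theta})$. Accumulating $\bar X$ in a balanced search tree adds $O(L)$ operations per nonzero.

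*Part (b).* For iteration (7), Lieder's theorem [22] states that

$$
\|\Delta_k\|\le\frac{2\|Y_0-Y^\star\|}{k+1}
$$

whenever $T$ is nonexpansive with fixed point $Y^\star$. By (13), $\|\Delta_k\|\lesssim\rho n/(k+1)$.

We also need the analogue of (12). Since $\|T(0)\|=R$ and $T$ is nonexpansive, induction gives $\|Y_k\|\le kR/2$ and $\|T(Y_k)\|\le(k+2)R/2$. For $k\ge1$,

$$
Y_{k+1}-Y_k=\frac k{k+1}\big(T(Y_k)-T(Y_{k-1})\big)+\frac{T(Y_k)}{(k+1)(k+2)} .
$$

A second induction gives $\|Y_{k+1}-Y_k\|\le R/2$. Hence

$$
\|\Delta_k\|=\Big\|Y_{k+1}-Y_k+\frac{T(Y_k)}{k+2}\Big\|\le R .
$$

Inserting both residual bounds in (11) yields

$$
\operatorname{nnz}(X_k)=\tilde O\big(n+n^2\max(\tau,k)^{-\theta}\big). \tag{16}
$$

With Theorem 4, this proves the memory bound.

Each $Y_{k+1}$ is a convex combination of $Y_0$ and $T(Y_k)$. By induction, $\|T(Y_k)-Y^\star\|\le\|Y_k-Y^\star\|\le\|Y_0-Y^\star\|$. So (13) gives $\|T(Y_k)-X^\star\|\lesssim\rho n$. By (15),

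$$
\langle C,X_K-X^\star\rangle\lesssim n\|\Delta_{K-1}\|\lesssim\tau/K .
$$

The matrix $X_K+\Delta_{K-1}$ lies in $\mathcal X$, and $\|\Delta_{K-1}\|_1\lesssim\tau/K$. Again $K=O(\tau/\epsilon)$ steps suffice.

It remains to sum (16) over $k\le K$. We have

$$
\sum_{k\le K}\max(\tau,k)^{-\theta}\lesssim
\begin{cases}\tau^{1-\theta}&\text{if }\theta>1,\\ 1+\log(1/\epsilon)&\text{if }\theta=1,\\ (\tau/\epsilon)^{1-\theta}&\text{if }\theta<1.\end{cases}
$$

In the middle case, $n^2\log(1/\epsilon)\le n^2\log n+n/\epsilon$. All three cases give the stated bound. ∎

## Appendix C: Random inputs

We use the following Chernoff bound. If a sum of independent indicators has mean at most $u/6$, then it reaches $u$ with probability at most $2^{-u}$.

**Samples are spread.** Take $n\ge2$ independent points with densities at most $\phi$. Let $h_1$ be the largest dyadic side with $nh_1^d\le1$. There are $O(n)$ dyadic cubes of side at least $h_1$.

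By a union bound, with probability at least $1-1/n$, each such cube of side $h$ contains at most $6\phi nh^d+O(\log n)$ points. Smaller cubes lie inside cubes of side $h_1$. The spread condition therefore holds with $\lambda=O(\phi+\log n)$.

**Samples overlap.** Take two independent samples of size $n$ from laws on $[0,1)^d$ at total variation distance at most $1-2\omega$. Merging cubes cannot decrease the overlap sum, so it suffices to consider the smallest admissible side $h$.

If the counts are replaced by their expectations, the sum is at least $2\omega n$. By the variance bound and Cauchy–Schwarz, the expected total shortfall of one sample's counts below their expectations is at most

$$
\tfrac12\sqrt{nh^{-d}}\le\omega n/4 .
$$

The overlap sum thus has mean at least $3\omega n/2$. Moving one point changes it by at most one. By McDiarmid's inequality, it is at least $\omega n$ with probability at least $1-e^{-\omega^2n/4}$.

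**Proof of Proposition 1.** We first show that, with the stated probability, all reduced costs $S$ and all $t>0$ satisfy

$$
\#\{|S|\le t\}=O\big(\phi\,mnt+(m+n)L\big). \tag{17}
$$

Fix $t$. Given $S$, choose a spanning forest $F$ of the bipartite graph $\{|S_{ij}|\le t\}$. Round the entries of $S$ on $F$ to the nearest multiples $\hat S_{ij}$ of $t/(m+n)$. There are $2^{O((m+n)L)}$ possible pairs $(F,\hat S)$.

If $i$ and $j$ lie in the same tree, then $\mu_i+\nu_j$ is the alternating sum of $C-S$ along the path between them. Replacing $S$ by $\hat S$ changes this sum by at most $t$. So each edge of the graph outside $F$ has $C_{ij}$ within $2t$ of a number determined by $F$, $\hat S$ and the costs on $F$.

Fix $(F,\hat S)$ and condition on the costs on $F$. For the remaining pairs $(i,j)$ within a tree, these events are independent, and each has probability at most $4\phi t$.

Apply the Chernoff bound, and take a union bound over $(F,\hat S)$ and over $t=2^{-l}/\phi$ with $0\le l\le\lceil\log_2mn\rceil$. This proves (17) for these values of $t$. It is trivial for $t>1/\phi$, and monotonicity extends it to all other $t$.

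By Lemma 2 and (12), each $X_k$ with $k\ge1$ has a reduced cost $S$ with $V(X_k,S)\le R/\rho$. Hence

$$
\operatorname{nnz}(X_k)\le\#\{|S|\le t\}+\frac{R^2}{\rho^2t^2}.
$$

Choosing $t^3=R^2/(\rho^2\phi mn)$ completes the proof. ∎
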